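# An order barrier for Runge–Kutta adjoints of hybrid systems with sliding modes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately discrete adjoint variables can be computed when a sliding mode is integrated as an index 2 differential-algebraic equation. For the three-stage RADAU IIA scheme, Pytlak and Suski obtained order 2. We construct one polynomial control problem in $\mathbb R^4$ on which no consistent $s$-stage Runge–Kutta scheme with an invertible matrix has an adjoint of order higher than $s$. The bound holds on all sufficiently fine meshes that contain the transition time if $R(\infty)\ne-1$, and on meshes with alternating steps if $R(\infty)=-1$. Related bounds hold for the jump multiplier and the algebraic adjoint variable. We also show that RADAU IIA attains order $s$, with an explicit leading error term, for smooth problems with one transversal and accurately located entry into sliding. For three stages, order 2 can thus be raised to 3 and, on variable meshes, no further.

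## 1. Introduction

The procedure of Pytlak and Suski ([10], [11], [12]) integrates a hybrid system by a Runge–Kutta scheme and obtains adjoint variables by transposing the linearized scheme. We ask how far their order estimates for these variables can be improved, either by a finer analysis or by choosing another scheme.

We use the scenario of [12]. On $[t_0,t_*)$ we have $g(x)<0$ and

$$x'=f^1(x,u). \tag{1.1}$$

At time $t_*$ the state reaches the surface $\Sigma=\{g=0\}$, beyond which the vector field is $f^2$. On $[t_*,t_f]$ it slides according to the differential-algebraic equations (DAEs)

$$x'=F(x,u)+n(x)z,\qquad 0=g(x), \tag{1.2}$$

where

$$n=g_x^T,\qquad F=\frac{(n^Tf^1)f^2-(n^Tf^2)f^1}{n^T(f^1-f^2)}.$$

All functions are $C^\infty$, and $n^Tf^1>0>n^Tf^2$ along the sliding arc. Since $n^TF\equiv0$, the exact solution has $z=0$. We write $P=I-nn^T/|n|^2$ and usually omit the argument $u$.

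For the cost $\phi(x(t_f))$, the adjoint variables on the sliding arc satisfy

$$\lambda_f'=-F_x^T\lambda_f-n\lambda_g,\qquad 0=n^T\lambda_f,\qquad \lambda_f(t_f)=-P\phi_x^T. \tag{1.3}$$

The jump at $t_*$ and its multiplier $\pi$ are determined by

$$\lambda_f(t_*^-)=\lambda_f(t_*^+)-\pi n,\qquad \lambda_f(t_*^-)^Tf^1=\lambda_f(t_*^+)^TF. \tag{1.4}$$

Before $t_*$ we have $\lambda_f'=-(f^1_x)^T\lambda_f$.

For RADAU IIA with $s=3$ and comparable step sizes, [12] gives order 2 for $\lambda_f$ and $\lambda_g$. It shows convergence of the discrete jump multiplier without a rate, and order 2 for a modified jump formula. Convergence of discrete sensitivities across switches is proved in [9]. Discrete adjoints with events are derived in [8], and in [3] with first-order consistency. The implicit Euler scheme for higher index control problems is analyzed in [7].

One could hope for much more than order 2. For ordinary differential equations, the discrete adjoint keeps the order of the forward scheme, which can be $2s$ ([13]; see also [4], [14]). For (1.2), the adjoint of RADAU IIA has the coefficients of RADAU IA ([11], [12]), whose order on index 2 DAEs is only $s$ ([5]). But the two schemes can be exchanged, and RADAU IIA applied to (1.3) with the exact state has order $2s-1$.

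We show that neither this exchange nor any other consistent scheme with an invertible matrix gives a discrete adjoint of order above $s$ on variable meshes (Theorem 4.3). Repeated nodes and weights of either sign are allowed. We know of no earlier barrier of this kind. The closest in method are the barriers for weak stage order in [2], which also rest on counting dimensions and degrees.

Sections 2 and 3 derive the leading errors of RADAU IIA and show that it reaches order $s$. Section 4 contains the lower bounds. Each theorem follows the derivation that proves it.

## 2. Numerical calculation of adjoint variables

Throughout, a *scheme* is an $s$-stage Runge–Kutta scheme $(A,b)$ with $A$ invertible and $\sum_ib_i=1$. We put

$$c=A\mathbf 1,\qquad d=A^{-1}\mathbf 1,\qquad w=A^{-T}b,\qquad R_\infty=R(\infty)=1-b^Td,$$

where $R$ is the stability function. A mesh has points $t_0<\dots<t_K=t_f$ and steps $h_k=t_{k+1}-t_k$. In global estimates, $h=\max_kh_k$.

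With the scaled algebraic stages $\mu_i=hz_i$, one step of size $h$ for (1.2) reads

$$
\begin{aligned}
&X_i=x+\sum_ja_{ij}W_j,\qquad W_i=hF(X_i)+n(X_i)\mu_i,\qquad g(X_i)=0,\\
&\Psi(x,h)=x+\sum_ib_iW_i.
\end{aligned}\tag{2.1}
$$

For $x\in\Sigma$ and $h=0$, a solution is $X_i=x$, $\mu_i=0$. The homogeneous linearized equations there are $\delta X_i=(A\,\delta\mu)_i\,n$ and $n^T\delta X_i=0$, which have only the zero solution. By the implicit function theorem, $X_i$, $\mu_i$ and $\Psi$ are smooth in $(x,h)$ for $x$ near the sliding arc and $|h|$ small, including $h=0$. We always use this solution, and we set $x(k+1)=\Psi(x(k),h_k)$.

Let $B_i=hF_x(X_i)+\mu_in_x(X_i)$. The discrete adjoint step of [12] maps $\hat\lambda=\lambda(k+1)$ to $\lambda=\lambda(k)$ through

$$
\begin{aligned}
&p_i=b_i\hat\lambda+\sum_ja_{ji}r_j,\qquad r_i=B_i^Tp_i+n(X_i)\rho_i,\qquad n(X_i)^Tp_i=0,\\
&\lambda=\hat\lambda+\sum_ir_i.
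\end{aligned}\tag{2.2}
$$

This is the transposed linearization of (2.1), so $\lambda=\Psi_x^T\hat\lambda$. If all $b_i\neq0$, the adjoint stages are $\lambda_{fi}=p_i/b_i$ and $\lambda_{gi}=\rho_i/(hb_i)$.

For $x\in\Sigma$ and $h=0$, the system (2.2) is nonsingular and gives

$$\rho_i=-w_i\frac{n^T\hat\lambda}{|n|^2},\qquad \lambda=P\hat\lambda+R_\infty(I-P)\hat\lambda. \tag{2.3}$$

The lower bounds will come from the normal component that one step creates from a tangential input. We define

$$D(x,h,\ell)=n(x)^T\Psi_x(x,h)^TP(x^+)\ell,\qquad x^+=\Psi(x,h).$$

Multiplying the first equation of (2.2) by $d_i$ and summing gives $\lambda=R_\infty\hat\lambda+\sum_id_ip_i$. For $\hat\lambda=P(x^+)\ell$, the orthogonality relations then yield

$$D(x,h,\ell)=R_\infty\big(n(x)-n(x^+)\big)^T\hat\lambda+\sum_id_i\big(n(x)-n(X_i)\big)^Tp_i. \tag{2.4}$$

In particular, $D$ vanishes if $g$ is affine, and $D(x,0,\ell)=0$ on $\Sigma$.

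Put $\nu_k=n(x(k))^T\lambda(k)$. We split $\lambda(k+1)$ into its tangential and normal parts and apply (2.3) to the latter. For $x(k)\in\Sigma$ this gives

$$\nu_k=\big(R_\infty+O(h_k)\big)\nu_{k+1}+D\big(x(k),h_k,\lambda(k+1)\big). \tag{2.5}$$

**The RADAU IIA scheme.** Until the end of Section 3 we consider this scheme, with any $s\ge1$. It is a collocation scheme with $c_s=1$, so $\Psi=X_s\in\Sigma$. Its weights are positive, its quadrature is exact up to degree $2s-2$, and

$$\prod_ic_i=\frac{s!\,(s-1)!}{(2s-1)!},\qquad \sum_j\frac{a_{ji}b_j}{b_i}c_j^{\,l}=\int_{c_i}^1\theta^l\,d\theta\quad(0\le l\le s-2) \tag{2.6}$$

([6], Section IV.5). Let $\Phi(x,h)$ be the flow of $F$. For $x\in\Sigma$, the known local error estimates are

$$X_i-\Phi(x,c_ih)=O(h^{s+1}),\qquad \mu_i=O(h^{s+1}),\qquad \Psi-\Phi=O(h^{2s}) \tag{2.7}$$

([5], Lemma 4.3 and Theorem 5.9; [6], Section VII.4). Since $\Psi$ is smooth, on $\Sigma$ the difference $\Psi-\Phi$ is $h^{2s}$ times a smooth function. Hence, on $\Sigma$,

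$$(\Psi_x-\Phi_x)P=O(h^{2s}),\qquad \Psi_h-F(\Phi)=O(h^{2s-1}). \tag{2.8}$$

The step $\Psi^1$ and the flow $\Phi^1$ of (1.1) satisfy the same estimates without the factor $P$.

We make the following assumption.

**(H)** The control is a fixed piecewise constant function whose jumps are mesh points, and $t_*\in(t_0,t_f)$ is not a jump. The step $\Psi^1$ is used for $k<k_*$ and the step $\Psi$ for $k\ge k_*$. The initial state is exact, and $\lambda(K)=-P(x(K))\phi_x(x(K))^T$. The number

$$\varepsilon=h^{2s-1}+|t_{k_*}-t_*|$$

is sufficiently small.

No bound on the ratios of step sizes is imposed. This matters because locating a transition can produce an arbitrarily short step. The exact solutions on both arcs are continued smoothly a little beyond $t_*$.

The state satisfies $x(k)-x(t_k)=O(\varepsilon)$. Up to $k_*$ this is the classical estimate. The next step is Lipschitz continuous and ends on $\Sigma$. After that, $x(k+1)=\Phi(x(k),h_k)+O(h_k^{2s})$, and the discrete Gronwall inequality applies.

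*The tangential component.* Let $J(t,x)$ be the value of $-\phi$ at time $t_f$ on the solution of $x'=F$ through $(t,x)$. Then $q(t)=J_x(t,x(t))^T$ solves $q'=-F_x^Tq$. Differentiating $n^TF\equiv0$ shows that $n(x(t))$ solves the same equation. Therefore $\lambda_f=Pq$ and $\lambda_g=(n^Tq/|n|^2)'$.

For $k>k_*$ put

$$P_k=P(x(k)),\qquad e_k=P_k\big(\lambda(k)-J_x(t_k,x(k))^T\big).$$

As $\Psi$ takes all its values in $\Sigma$, we have $\Psi_x=P_{k+1}\Psi_x$ at $(x(k),h_k)$. Differentiating $J(t_k,x)=J(t_{k+1},\Phi(x,h_k))$ and using (2.7) and (2.8), we get

$$e_k=(\Psi_xP_k)^Te_{k+1}+O(h_k^{2s}),\qquad \|\Psi_xP_k\|\le1+O(h_k),\qquad e_K=0.$$

Thus $e_k=O(h^{2s-1})$ and $P_k\lambda(k)=\lambda_f(t_k)+O(\varepsilon)$. For $k_*\le k<K$ it follows that

$$\lambda(k)=\Psi_x(x(k),h_k)^TP_{k+1}\lambda(k+1)=\Psi_x(x(t_k),h_k)^T\lambda_f(t_{k+1})+O(\varepsilon). \tag{2.9}$$

The matrix $\Phi_x$ maps tangent vectors to tangent vectors. So by (2.8), the tangential part of $\Psi_x(x(t_k),h_k)^T\lambda_f(t_{k+1})$ is $\lambda_f(t_k)+O(h_k^{2s})$.

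*The normal component.* We adapt the quadrature argument that is commonly used to prove superconvergence of collocation. For this calculation set $t_k=0$, $h_k=h$ and $n_0=n(x(0))$, where $x(\cdot)$ is the exact solution.

Differentiating (2.1) at $x(0)$ in the direction $n_0$ gives

$$\delta X_i=n_0+\sum_ja_{ij}\,\delta W_j,\qquad \delta W_i=B_i\,\delta X_i+n(X_i)\,\delta\mu_i,\qquad n(X_i)^T\delta X_i=0.$$

These variations are smooth in $h$, and $\delta X_i=0$ at $h=0$. Let $y$ be the polynomial of degree at most $s$ with $y(0)=n_0$ and $y'(c_i)=\delta W_i$. Then $y(c_i)=\delta X_i$ and $y(1)=\Psi_xn_0$. Interpolation at $0,c_1,\dots,c_s$ shows that, coefficient by coefficient,

$$y(\theta)=n_0\frac{\omega(\theta)}{\omega(0)}+O(h),\qquad \omega(\theta)=\prod_i(\theta-c_i).$$

Put $\psi(\theta)=\lambda_f(\theta h)^Ty(\theta)$, so that $\psi(0)=0$. With $\lambda_f$, $\lambda_g$, $F_x$ and $n$ evaluated at time $c_ih$, equations (1.3) and (2.7) give

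$$
\begin{aligned}
\psi'(c_i)={}&\lambda_f^T(B_i-hF_x)\,\delta X_i+h\lambda_g\big(n(X_i)-n\big)^T\delta X_i\\
&+\lambda_f^T\big(n(X_i)-n\big)\delta\mu_i=O(h^{s+1}).
\end{aligned}
$$

The functional $\mathcal E(\psi)=\psi(1)-\psi(0)-\sum_ib_i\psi'(c_i)$ vanishes on polynomials of degree at most $2s-1$. Hence $\mathcal E(\theta^s\omega)=\mathcal E(\omega^2)=-\omega(0)^2$. In the Taylor expansion of $\lambda_f(\theta h)$, the terms of degree below $s$ contribute nothing to $\mathcal E(\psi)$. Therefore

$$\psi(1)=\mathcal E(\psi)+O(h^{s+1})=-\frac{\omega(0)}{s!}\,h^s\,n_0^T\lambda_f^{(s)}(0)+O(h^{s+1}).$$

Since $\psi(1)=n_0^T\Psi_x^T\lambda_f(h)$, equations (2.6) and (2.9) give

$$
\begin{aligned}
\lambda(k)&=\lambda_f(t_k)+\sigma_k\,n(x(t_k))+O(\varepsilon),\\
\sigma_k&=(-1)^{s+1}\frac{(s-1)!}{(2s-1)!}\,h_k^s\,\frac{n^T\lambda_f^{(s)}}{|n|^2}(t_k^+)+O(h_k^{s+1}).
\end{aligned}\tag{2.10}
$$

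*The stages.* In terms of the stages, (2.2) reads

$$\lambda_{fi}=\hat\lambda+\sum_j\frac{a_{ji}b_j}{b_i}\big(B_j^T\lambda_{fj}+n(X_j)\,h_k\lambda_{gj}\big),\qquad n(X_i)^T\lambda_{fi}=0.$$

As a system for $(\lambda_{fi},h_k\lambda_{gi})$, it has a uniformly bounded inverse. By (2.6), (2.7) and (2.10), the exact values leave a residual $O(h^s+\varepsilon)$. Hence

$$|\lambda_{fi}(k)-\lambda_f(t_k+c_ih_k)|+h_k\,|\lambda_{gi}(k)-\lambda_g(t_k+c_ih_k)|=O(h^s+\varepsilon), \tag{2.11}$$

where at a jump of the control, $\lambda_g$ is the limit from within the step.

## 3. Calculating the jump multiplier

Let $\lambda^+(k_*)$ be the value delivered by the sliding arc. In our notation, the discrete jump conditions of [12] are

$$\lambda^-(k_*)=\lambda^+(k_*)-\pi_h\,n(x(k_*)), \tag{3.1}$$

$$\lambda^-(k_*)^T\,\Psi^1_h\big(x(k_*-1),h_{k_*-1}\big)=\lambda(k_*+1)^T\,\Psi_h\big(x(k_*),h_{k_*}\big). \tag{3.2}$$

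The two sides of (3.2) refer to different times, but this causes no loss of order. By (2.8), the last factor on the right is $F(x(t_{k_*+1}))+O(\varepsilon)$, and $F$ is orthogonal to the normal error in (2.10). By (1.3), $\lambda_f^TF$ is constant while the control is constant. The right-hand side is therefore $\lambda_f(t_*^+)^TF(x(t_*))+O(\varepsilon)$.

On the left, $\Psi^1_h=f^1(x(t_*))+O(\varepsilon)$. We insert (3.1) and (2.10) and subtract (1.4). This gives

$$(\pi+\sigma_{k_*}-\pi_h)\,n^Tf^1=O\big(\varepsilon(1+|\pi_h|)\big).$$

Since $n^Tf^1>0$ at $x(t_*)$,

$$\pi_h=\pi+\sigma_{k_*}+O(\varepsilon),\qquad \lambda^-(k_*)=\lambda_f(t_*^-)+O(\varepsilon). \tag{3.3}$$

On the first arc, $\Psi^1_x(x(k),h_k)=\Phi^1_x(x(t_k),h_k)+O(h_k\varepsilon)$, so the adjoint error there remains $O(\varepsilon)$. We have proved the following.

**Theorem 3.1.** *Under (H), the $s$-stage RADAU IIA scheme with the jump conditions (3.1)–(3.2) satisfies (2.10) and (2.11) for $k_*\le k<K$, and (3.3) at the transition. Before the transition, the adjoint error is $O(\varepsilon)$.*

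*In particular, if $t_{k_*}-t_*=O(h^s)$, then $\lambda(k)$, $\lambda_{fi}(k)$ and $\pi_h$ have errors $O(h^s)$. If, in addition, $h/\min_kh_k$ is bounded, then $\lambda_{gi}(k)$ has error $O(h^{s-1})$.*

For $s=3$ the constant in (2.10) is $1/60$. The cubic Hermite interpolation used in [12] locates $t_*$ to $O(h^4)$, which is sufficient in this case.

## 4. Lower bounds

We return to an arbitrary scheme. Put $S(h)=(I-hA)^{-1}\mathbf 1$. Since $hAS=S-\mathbf 1$, the stability function is $R(h)=1+hb^TS=R_\infty+w^TS$. We define

$$L_0(h)=R_\infty R(h)+\sum_ib_id_iS_i(h)-1,\qquad L_1(h)=1-\sum_ib_id_i(1-c_i)S_i(h).$$

Each of these functions is a polynomial of degree at most $s$ divided by $\det(I-hA)$. As $A$ is invertible, $S(h)\to0$ when $h\to\infty$. Hence $L_0(\infty)=R_\infty^2-1$ and $L_1(\infty)=1$. A nonzero polynomial of degree at most $s$ has no zero of order $s+1$. This proves the next lemma.

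**Lemma 4.1.** *The function $L_1$ is not $O(h^{s+1})$ as $h\to0$. If $R_\infty^2\ne1$, the same is true of $L_0$.*

### Example 1

On $[0,3]$ we minimize $\phi=-x_2-x_3$ at the final time, subject to

$$
\begin{aligned}
&f^1=(1,\;x_2,\;u_2,\;u_1)^T,\qquad f^2=(1,\;x_2,\;u_2,\;-1)^T,\\
&g=x_4-x_1x_2x_3,\qquad x(0)=(0,1,0,-1)^T,\\
&\tfrac12\le u_1\le1,\qquad -1\le u_2\le0 .
\end{aligned}\tag{4.1}
$$

Every control with $u_2=0$ is optimal, because $x_2(3)=e^3$ and $x_3(3)\le0$ for all controls. We take $u_2=0$ and $u_1$ constant, so that $t_*=1/u_1$.

*The exact solution.* Put $\gamma=x_1x_2$ and $\beta=(1+x_1)x_2$. Then $F=(1,x_2,0,\beta x_3)^T$. The sliding arc $x(t)=(t,e^t,0,0)^T$ lies in the plane $\Pi=\{x_3=x_4=0\}\subset\Sigma$.

On $\Pi$ we have $n=(0,0,-\gamma,1)^T$, $n^Tf^1=u_1$ and $n^Tf^2=-1$. The only entries of $F_x$ that can be nonzero there are $(F_x)_{22}=1$ and $(F_x)_{43}=\beta$. Using $\gamma'=\beta$, one checks that (1.3) is solved by

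$$\lambda_f=\Big(0,\;e^{3-t},\;\frac1{1+\gamma^2},\;\frac\gamma{1+\gamma^2}\Big)^T,\qquad \lambda_g=G(t,e^t), \tag{4.2}$$

where $G(x_1,x_2)=-\beta(1-\gamma^2)/(1+\gamma^2)^2$. We also use this formula for $\lambda_g$ at stage times that fall outside the sliding arc. Before the transition, $\lambda_f=(0,e^{3-t},1,0)^T$. The multiplier $\pi$ is the value of $\gamma/(1+\gamma^2)$ at $t_*$.

*The discrete solution.* From a point $(\tau,\xi,0,0)$, the step (2.1) gives

$$X_i=(\tau+c_ih,\;\xi S_i(h),\;0,\;0),\qquad \mu_i=0,\qquad \Psi=(\tau+h,\;\xi R(h),\;0,\;0).$$

Before the transition, $g(x(k))=u_1t_k-1$ exactly, and we take $t_{k_*}=t_*$. On both arcs, $\xi_k=x_2(k)$ satisfies $\xi_{k+1}=R(h_k)\xi_k$, so $\xi_k=e^{t_k}+O(h)$.

We allow any terminal value $\lambda(K)$ and any number $\pi_h$ in (3.1). Write $\lambda_1,\dots,\lambda_4$ for the components of $\lambda$. We have $\lambda_2(k)=R(h_k)\lambda_2(k+1)$ on both arcs, and the jump does not change $\lambda_2$. Hence

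$$\xi_k\,\lambda_2(k)=\lambda_2(0). \tag{4.3}$$

This identity bounds the state error by the adjoint error, which rules out cancellation between the two.

On the sliding arc, with $\gamma_k=t_k\xi_k$, we put

$$\alpha_k=\lambda_3(k)+\gamma_k\lambda_4(k),\qquad\text{and recall that}\qquad \nu_k=\lambda_4(k)-\gamma_k\lambda_3(k).$$

For the exact solution these quantities equal $1$ and $0$.

Let $\mathbf e_j$ be the unit vectors and set

$$\Delta(\tau,\xi,h)=D\big((\tau,\xi,0,0),h,\mathbf e_3\big).$$

On $\Pi$, the last two components of (2.2) are decoupled from the first two. The last two components of $P\ell$ are $(\ell_3+\gamma\ell_4)(1,\gamma)/(1+\gamma^2)$. So (2.5) becomes

$$\nu_k=\big(R_\infty+O(h_k)\big)\nu_{k+1}+\alpha_{k+1}\Delta(t_k,\xi_k,h_k). \tag{4.4}$$

*The order of $\Delta$.* By Cramer's rule, $\Delta$ is rational in $(\tau,\xi,h)$ and regular at $h=0$. Its Taylor coefficients $\Delta_j(\tau,\xi)$ with respect to $h$ are rational functions that are smooth on $\mathbb R^2$, and $\Delta_0=0$.

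At $\xi=0$, the solution of (2.2) with $\hat\lambda=\mathbf e_3$ is $r_i=0$, $\rho_i=0$, $p_i=b_i\mathbf e_3$. In (2.4) we have $n(x)-n(X_i)=(\gamma(X_i)-\gamma(x))\mathbf e_3$, and similarly for $x^+$. Using $R_\infty+\sum_ib_id_i=1$, we find

$$
\begin{aligned}
\partial_\xi\Delta(\tau,0,h)&=R_\infty(\tau+h)R(h)+\sum_ib_id_i(\tau+c_ih)S_i(h)-\tau\\
&=(\tau+h)L_0(h)+hL_1(h).
\end{aligned}
$$

Suppose that $\Delta_0,\dots,\Delta_j$ vanish identically. The coefficient of $\tau$ then gives $L_0=O(h^{j+1})$, and consequently $L_1=O(h^j)$. By Lemma 4.1, the first index $m$ with $\Delta_m\not\equiv0$ satisfies

$$m\le s+1,\qquad\text{and}\qquad m\le s\ \text{ if }\ R_\infty^2\ne1. \tag{4.5}$$

The function $e^t$ is not algebraic, so a nonzero rational function cannot vanish on an arc of the curve $(t,e^t)$. We can therefore fix a closed interval $\mathcal I\subset(1,2)$, of length $|\mathcal I|>0$, on which $\chi(t)=\Delta_m(t,e^t)$ has no zero.

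*Accumulation of the normal error.* We call a mesh *alternating* if its steps are $H,2H,H,2H,\dots$ and $1/(3H)$ is an integer. Then $K=2/H$.

Take $u_1=1$ and a sequence of meshes containing $t=1$, with $h\to0$. Suppose that $\alpha_k\to1$ uniformly for $t_k\in\mathcal I$, and put $N=\max_{t_k\in\mathcal I}|\nu_k|$. For the steps contained in $\mathcal I$, equation (4.4) gives, uniformly,

$$\nu_k-R_\infty\nu_{k+1}=h_k^m\big(\chi(t_k)+o(1)\big)+O(h_kN). \tag{4.6}$$

For small $h$, these steps have total length at least $|\mathcal I|/2$. One of them has $h_k\ge|\mathcal I|/(2K)$, so $\liminf K^mN>0$.

If $m=s+1$, then $R_\infty=\pm1$ by (4.5), and we can gain one more power of $K$.

- Let $R_\infty=1$. We sum (4.6) over the steps in $\mathcal I$. The left-hand side telescopes and $\chi$ has one sign, so $\sum h_k^{s+1}=O(N)$. By Hölder's inequality, $\sum h_k^{s+1}\ge(|\mathcal I|/2)^{s+1}K^{-s}$.

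- Let $R_\infty=-1$ and let the meshes be alternating. For $h_k=H$ we subtract two consecutive equations (4.6):
$$\nu_k-\nu_{k+2}=(1-2^{s+1})H^{s+1}\big(\chi(t_k)+o(1)\big)+O(HN).$$
Summing over the $|\mathcal I|/(3H)+O(1)$ consecutive pairs in $\mathcal I$ gives $H^s=O(N)$.

This proves the next lemma.

**Lemma 4.2.** *If $h\to0$ and $\alpha_k\to1$ uniformly on $\mathcal I$, then $\liminf K^{s+1}N>0$. If, in addition, $R_\infty\ne-1$ or the meshes are alternating, then $\liminf K^sN>0$.*

We now apply the lemma to the three quantities of interest.

*(a) The variable $\lambda_f$.* For $u_1=1$, let

$$E_f=\max_k|\lambda(k)-\lambda_f(t_k)|,$$

where both one-sided values are included at $k_*$. Suppose that $E_f\to0$. Then (4.3) gives $\xi_k-e^{t_k}=O(E_f)$, and (4.2) gives

$$\alpha_k-1=O(E_f),\qquad \nu_k=O(E_f). \tag{4.7}$$

So the conclusions of Lemma 4.2 hold with $E_f$ in place of $N$.

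*(b) The jump.* For a mesh point $t_j\in[1,2]$, take $u_1=1/t_j$, so that $k_*=j$. Let

$$E_\pi(j)=|\pi_h-\pi|+\max_{k\le j}|\lambda(k)-\lambda_f(t_k)|,$$

with the left values at $k=j$. We keep the same $\lambda(K)$ for all $j$. As $F$ does not depend on $u_1$, the discrete solution on $[t_j,3]$ is the one obtained for $u_1=1$.

Suppose that $E_\pi(j)$ is small. Then (4.3) gives $\xi_j-e^{t_j}=O(E_\pi(j))$, and (3.1) gives $\lambda^+(j)-\lambda_f(t_j^+)=O(E_\pi(j))$. Hence $\alpha_j-1$ and $\nu_j$ are $O(E_\pi(j))$. So the conclusions of Lemma 4.2 hold with $\max_jE_\pi(j)$ in place of $N$.

*(c) The variable $\lambda_g$.* Assume that all $b_i\ne0$, take $u_1=1$, and let

$$E_g=\max_{k\ge k_*,\,i}|\lambda_{gi}(k)-\lambda_g(t_k+c_ih_k)|.$$

Suppose that $E_f+E_g=o(H^{s-1})$ along a sequence of alternating meshes. We derive a contradiction.

Choose $i$ with $w_i\ne0$. Let $\rho^*(\tau,\xi,h)$ be the value of $\rho_i$ in (2.2) for $\hat\lambda=P(x^+)\mathbf e_3$. By (2.3), $\rho^*=O(h)$ and

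$$h_kb_i\lambda_{gi}(k)=\alpha_{k+1}\rho^*(t_k,\xi_k,h_k)-\Big(\frac{w_i}{1+\gamma_k^2}+O(h_k)\Big)\nu_{k+1}.$$

Together with (4.7) and $\xi_k-e^{t_k}=O(E_f)$, this gives

$$\nu_{k+1}=\Gamma(t_k,\xi_k,h_k)+o(H^s), \tag{4.8}$$

where

$$\Gamma(\tau,\xi,h)=\frac{1+\tau^2\xi^2}{w_i}\Big(\rho^*(\tau,\xi,h)-hb_i\,G\big(\tau+c_ih,\;\xi e^{c_ih}\big)\Big).$$

The Taylor coefficients $\Gamma_j(\tau,\xi)$ with respect to $h$ are rational, and $\Gamma_0=0$. Inserting (4.8) into (4.4) and using (4.7) again, we get

$$\Gamma(t_{k-1},\xi_{k-1},h_{k-1})=(R_\infty\Gamma+\Delta)(t_k,\xi_k,h_k)+o(H^s). \tag{4.9}$$

We show by induction that $\Gamma_j\equiv\Delta_j\equiv0$ for $j\le s$. Let $1\le j\le s$ and assume this for smaller indices. Divide (4.9) by $H^j$ and let $t_k\to t\in\mathcal I$, first with $h_k=2H$ and then with $h_k=H$. At the point $(t,e^t)$ we obtain

$$\Gamma_j=2^j(R_\infty\Gamma_j+\Delta_j),\qquad 2^j\Gamma_j=R_\infty\Gamma_j+\Delta_j.$$

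Thus $\Gamma_j=4^j\Gamma_j$. So $\Gamma_j$ and $\Delta_j$ vanish on an arc of the curve, and therefore identically.

Now (4.8) gives $N=o(H^s)$, which contradicts Lemma 4.2.

Arguments (a)–(c) apply to arbitrary sequences of meshes of the stated types, terminal values and jump multipliers. They therefore give uniform constants, and we obtain the main result.

**Theorem 4.3.** *Let $(A,b)$ be an $s$-stage Runge–Kutta scheme with $A$ invertible and $\sum_ib_i=1$. There are $\eta>0$ and $\bar h>0$, depending only on the scheme, with the following property. Consider problem (4.1) on a mesh of $K$ steps that contains $t=1$ and has $h\le\bar h$. Allow any terminal value $\lambda(K)$ and any rule for $\pi_h$ in (3.1).*

*(a) We have $E_f\ge\eta K^{-s-1}$. If $R_\infty\ne-1$ or the mesh is alternating, then*

$$E_f\ge\eta K^{-s}.$$

*(b) If $R_\infty\ne-1$ or the mesh is alternating, then $E_\pi(j)\ge\eta K^{-s}$ for some mesh point $t_j\in[1,2]$.*

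*(c) If all $b_i\ne0$ and the mesh is alternating, then $E_f+E_g\ge\eta K^{-(s-1)}$.*

The bounds are in terms of the number of steps. For $R_\infty\ne-1$, step size control therefore cannot avoid (a).

The theorem shows why exchanging the two Radau schemes fails. With RADAU IA as the forward scheme, (2.2) has the coefficients of RADAU IIA. In Example 1, the state at the mesh points then has order $2s-1$. The adjoint nevertheless has order at most $s$, because its equations are evaluated at the stages $X_i$.

The exception $R_\infty=-1$ is needed. For a Gauss scheme, $a_{ji}b_j/b_i=b_j-a_{ij}$. In Example 1, equations (2.1) and (2.2) then form the Gauss scheme, run backwards, for an index 2 system in $(x_1,x_2,\lambda_f;\lambda_g)$. For odd $s$, constant steps and the consistent terminal value of (H), its differential components have order $s+1$ ([5]; [6], Section VII.4).

### Example 2

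The barrier does not depend on the particular surface in (4.1). Let $\Sigma$ be any smooth switching surface with a non-umbilic point, which we place at the origin. This means that there are orthonormal tangent vectors $v,\bar v$ with

$$\bar v^Tn_x(0)v\ne0.$$

In state dimension at least 3, such a point exists on every connected surface that is not part of a hyperplane or a sphere. We take

$$F(x)=(v^Tx)P(x)v,\qquad f^1=F+n,\qquad f^2=F-n. \tag{4.10}$$

The sliding field is $F$, and $F(0)=0$, $F_x(0)=vv^T$.

Let $x_\delta=\delta v+O(\delta^2)$ be a curve in $\Sigma$. Linearizing (2.1) gives

$$X_i=\delta S_i(h)v+O(\delta^2),\qquad x^+=\delta R(h)v+O(\delta^2).$$

For $\delta=0$ and $\hat\lambda=\bar v$, the solution of (2.2) has $p_i=b_i\bar v$. By (2.4),

$$\partial_\delta D(x_\delta,h,\bar v)\big|_{\delta=0}=-\big(\bar v^Tn_x(0)v\big)L_0(h).$$

Assume that $R_\infty^2\ne1$. Let $D_m(x,\ell)$ be the first Taylor coefficient of $D$ in $h$ that does not vanish identically for $x$ in a fixed small neighborhood of $0$ in $\Sigma$. By Lemma 4.1, $m\le s$.

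From $D(x,h,n(x^+))=0$ we get $D_m(x,n(x))=0$. So $D_m(\bar x,\bar\ell)\ne0$ for some $\bar x$ in this neighborhood and some vector $\bar\ell$ tangent at $\bar x$.

We construct a trajectory ending at $\bar x$ by following first $F$ and then $f^1$ backwards for short times. We put $\phi(x)=-\bar\ell^Tx$, so that $\lambda_f(t_f)=\bar\ell$. Then $|D_m(x(t),\lambda_f(t))|$ is bounded away from zero on an interval $\mathcal I$ that ends at $t_f$.

Let $E$ be the largest value of $|x(k)-x(t_k)|+|\lambda(k)-\lambda_f(t_k)|$ on the sliding arc, and suppose that it is small. Smoothness of $\Psi$ gives

$$P\big(\Psi(x(t_k),h_k)\big)\lambda_f(t_{k+1})=\lambda(k+1)+O(E).$$

Hence

$$D\big(x(t_k),h_k,\lambda_f(t_{k+1})\big)=n(x(t_k))^T\lambda(k)+O(E)=O(E).$$

For small steps in $\mathcal I$, the modulus of the left-hand side is at least a constant times $h_k^m$. Some such step has $h_k\ge|\mathcal I|/(2K)$. This proves the following.

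**Theorem 4.4.** *Let $\Sigma$ have a non-umbilic point, and let $f^1,f^2$ be given by (4.10). For every $s$-stage scheme with $A$ invertible, $\sum_ib_i=1$ and $R_\infty^2\ne1$, there are a trajectory, a linear cost and $\eta>0$ such that, on all sufficiently fine meshes, every solution of (2.1)–(2.2) on the sliding arc has $E\ge\eta K^{-s}$.*

Table 1 collects the orders. For RADAU IIA with the transition located to $O(h^{2s-1})$ and $s\ge2$, Theorem 3.1 shows that the companion terms in Theorem 4.3(b) and (c) are of higher order. The orders $s$ for $\pi$ and $s-1$ for $\lambda_{gi}$ are then sharp individually.

**Table 1.** Orders of convergence over all meshes with bounded $h/\min_kh_k$, when the transition is located to $O(h^s)$.

| Quantity | Order in [12], $s=3$ | RADAU IIA (Theorem 3.1) | Limit for any scheme with invertible $A$ (Theorem 4.3) |
|---|---|---|---|
| $\lambda_f$ at mesh points | 2 | $s$ | $s$ |
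| $\pi$, together with $\lambda_f$ before the jump | 2 for a modified formula, no rate for (3.2) | $s$ | $s$ |
| $\lambda_{gi}$, together with $\lambda_f$ | 2 | $s-1$ | $s-1$ |

## 5. Conclusions

On variable meshes, the best adjoint order that an $s$-stage Runge–Kutta scheme with an invertible matrix can guarantee for sliding modes is $s$, against $2s$ for ordinary differential equations. RADAU IIA attains it. In the three-stage procedure of [12], the orders of $\lambda_f$ and $\pi$ rise from 2 to 3 with the unmodified jump conditions, while order 2 for $\lambda_{gi}$ was already sharp.

The barrier concerns the normal component of the adjoint variable. It is not a bound on reduced gradients, because $F_u$ is tangent to $\Sigma$. For RADAU IIA it can be removed by projection, a device used for DAE states in [1]: by (2.10), $P(x(k))\lambda(k)$ has error $O(\varepsilon)$. Schemes with a singular matrix are not covered here. We also leave open whether Theorem 4.4 holds for spheres and for switching curves in the plane.
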